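# Almost-Linear Universal Plans for Dynamic Planar Worlds, up to a Small Timing Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** In safe interval path planning (SIPP), states and actions are usable only during given time intervals. Thomas et al. showed that the optimal arrival time from one origin, as a function of start time, has linear size. Their bound for computing it is quadratic. An agent that may be held up along the way needs such a function for every state, and together these can have quadratic size.

**Objectives:** We seek a *universal plan*: one small data structure that supplies a plan to a fixed goal from every state at every time.

**Methods:** We compare against the best plan that leaves a spare fraction $\varepsilon$ of time after each action. With this margin, it suffices to consider a few departure times per edge, joined by paths in static snapshots of the map.

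**Results:** Consider a SIPP problem with $M$ states and edges, a planar map and polynomially bounded integer times, and fix $\varepsilon>0$. There is a universal plan of size $M^{1+o(1)}$ with lookup time $M^{o(1)}$. Its plans are valid and arrive no later than the best plan with margin $\varepsilon$. It can be built in polynomial time, and in time $M^{1+o(1)}$ when moves are reversible. For reversible moves and one origin, all start times are handled in time $M\,\mathrm{polylog}\,M$. Removing the margin, even on star-shaped maps, would resolve open problems on reachability oracles and triangle detection.

**Conclusions:** On reversible planar maps, and up to an arbitrarily small margin, preparing for every state and time costs little more than one worst-case search.

## 1 Introduction

Agents rarely keep to their schedules. In a static world, a robot that loses two minutes simply finishes two minutes late. In a dynamic world, it may find that a door has shut or a ferry has left, and that it needs a different route. Searching for that route takes time, during which the world changes again.

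Thomas et al. [19] address delays that occur before execution begins. For a SIPP problem [17] of size $M$, their *any-start-time plan* has $O(M)$ pieces, and their algorithm RePEAT comes with a running-time bound of $O(M^2\log M)$. They offer this as a case in which universal planning escapes Ginsberg's objection that universal plans are too large [11].

Two questions remain. First, does planning for all start times really require the work of $M$ searches? Second, a universal plan in the original sense [18] covers every situation in which the agent may find itself. Can such a plan be small? One arrival time function per state takes quadratic space already for a long corridor ending in a door that opens many times.

We answer both questions for planar maps, with one relaxation. Our plans obey the exact SIPP constraints, but we compare their arrival times with those of plans that keep a small timing margin. Timetables are commonly built with such margins, and ours can be any $\varepsilon>0$. For fixed $\varepsilon$ and polynomially bounded integer times, the bounds are as follows, where $\tilde O$ hides polylogarithmic factors.

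| | Maps | Starts covered | Size | Construction | Lookup |
|---|---|---|---|---|---|
| RePEAT [19], exact | all | one origin, all times | $O(M)$ pieces | $\tilde O(M^2)$ | $\tilde O(1)$ |
| Corollary 7, with margin | planar, reversible | one origin, all times | $\tilde O(M)$ | $\tilde O(M)$ | $\tilde O(1)$ |
| Corollary 7, with margin | planar, reversible | all states and times | $M^{1+o(1)}$ | $M^{1+o(1)}$ | $M^{o(1)}$ |
| Corollary 7, with margin | planar | all states and times | $M^{1+o(1)}$ | polynomial | $M^{o(1)}$ |

Our sizes include the routes themselves, which are listed in polylogarithmic time per action. A location may have any number of safe intervals. Scheduled connections, such as buses, may be added without regard to planarity or reversibility.

### 1.1 Running Example: Hospital Courier

A courier robot stands at a junction. It is ten minutes from a swing bridge that can be entered only before 9:00, and crossing to the clinic takes two minutes more. The way round takes thirty minutes. The optimal plan uses the bridge if the robot leaves before 8:50.

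With a 5% margin, the bridge route qualifies for departures before 8:49:30. For those departures our plan must arrive within 12.6 minutes, so it takes the bridge. During the next thirty seconds it may take either route. It never sends the robot to a bridge that it cannot reach in time, and the same guarantee holds wherever the robot was held up.

The difficulty is that the margin scales with each action. An hour-long journey may contain a maneuver whose margin is a fraction of a second. Rounding time uniformly therefore either breaks plans or requires a very fine clock. We instead round at a precision set by the nearest deadline still ahead.

Section 2 states the problem. Sections 3 and 4 reduce it to distance questions in static graphs, and Section 5 answers those questions compactly. Section 6 derives the main theorem and explains the role of the margin.

## 2 Background

### 2.1 Safe Interval Path Planning

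A *state* $s=\langle x,[s_b,s_e)\rangle$ is a configuration $x$ together with a safe interval. States with the same configuration have disjoint intervals. The agent may wait in a state while it is safe.

We use the compiled edges of [19]. An edge $e$ has a tail state, a head state, a duration $\delta_e$ determined by these states, and a nonempty departure interval $[\alpha_e,\beta_e)$. The tail is safe throughout $[\alpha_e,\beta_e)$, and the head is safe throughout $[\alpha_e+\delta_e,\beta_e+\delta_e)$.

Let $M\ge2$ be the number of states plus edges. Interval endpoints are integers in $[0,T]$ and durations are positive integers. There is an origin configuration $x_o$ and a goal configuration $x_g$. Every state at $x_g$ is a goal. A *situation* is a pair $(s,t)$ with real $t\in[s_b,s_e)$. Sizes are measured in machine words.

### 2.2 Problem Statement: Universal Planning with a Margin

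**Definition 2.1.** Let $\sigma\ge1$. A *$\sigma$-padded plan* from $(s,t)$ is a path $e_0,\dots,e_{q-1}$ from $s$ to a goal, together with times $t_0,\dots,t_q$ such that
$$t\le t_0,\qquad t_i\in[\alpha_{e_i},\beta_{e_i}),\qquad t_{i+1}\ge t_i+\sigma\delta_{e_i}\qquad(0\le i<q).$$
Let $A_\sigma(s,t)$ be the least possible $t_q$, or $\infty$ if there is no such plan.

The valid SIPP plans are the 1-padded plans, so $A_1$ is the optimal arrival time.

**Definition 2.2.** A *universal plan with margin $\varepsilon$* is a data structure that, given $(s,t)$, returns either a valid plan from $(s,t)$ or failure. If $A_{1+\varepsilon}(s,t)$ is finite, it must return a plan that arrives by that time.

**Definition 2.3.** The *core* of an edge $e$ is the possibly empty interval $[\alpha_e+\delta_e,\beta_e-\delta_e)$. The *map* joins two configurations if some edge between them has a nonempty core. A problem is *planar* if its map is planar. It is *reversible* if, at every time in the core of an edge, the agent may move from its head to its tail with the same duration.

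Both ends of an edge are safe throughout its core, and the edge may be started at any time in it. A bus departure has an empty core, so neither condition restricts it.

Reversibility holds whenever moves and durations are symmetric and only states carry safe intervals, as on a four-connected grid with temporarily blocked cells. It also holds for a robot that can follow each segment in either direction at one constant speed, among arbitrary moving obstacles. Indeed, every space-time point of a reverse traversal starting at $t$ lies on a forward traversal starting in $[t-\delta_e,t+\delta_e]$.

### 2.3 Decomposing Planar Graphs

We use three published facts about planar graphs with $n$ vertices.

- **F1** [16, 20]. Given a rooted spanning tree and nonnegative vertex weights, one can find in polynomial time three root paths whose removal leaves components of at most half the total weight.
- **F2** [10]. For $q\le n$, the edges can be divided in time $\tilde O(n)$ into $O(n/q)$ pieces. Each piece has $O(q)$ vertices, of which $O(\sqrt q)$ are shared with other pieces.
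- **F3** [20, Sections 2–3]. Given a planar digraph with positive lengths and a number $r$, one can compute in time $\tilde O(n)$ a family of pairs $(C,Q)$, where $C$ is a subgraph and $Q$ is a directed path in $C$ of length at most $r$. Every vertex lies in $O(\log n)$ of the subgraphs. Every directed path of length at most $r$ lies in some $C$ and meets the corresponding $Q$. The same holds for undirected graphs.

## 3 Planning with Windows and Exits

This section and the next apply to every SIPP problem, planar or not. We consider integer start times here and treat real ones in Section 6. Fix $0<\kappa\le1/10$ and let $k=\lceil8/\kappa^2\rceil$.

### 3.1 Compiling Windows and Exits

A *scale* is a power of two $g$ with $1\le g\le T$. A *window* of scale $g$ is an interval $W=[a,b]\subseteq[0,T]$ whose endpoints are multiples of $g$, with $0\le b-a\le kg$.

The *snapshot* $G_W$ is a static digraph on configurations. It has an arc of length $\delta_e$ for every edge $e$ whose core contains $W$. For reversible problems we include the reverse arcs too. When measuring distances, we identify a state with its configuration.

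An *exit* of scale $g$ is a pair $(e,b)$ such that:

1. $b$ is a multiple of $g$ within distance $kg$ of $\alpha_e$ or of $\beta_e$;
2. the tail of $e$ is safe at time $b$, and $b<\beta_e$.

To take the exit, the agent starts $e$ at time $\max(b,\alpha_e)$. This leads to the situation
$$\operatorname{land}(e,b)=\bigl(\operatorname{head}(e),\ \max(b,\alpha_e)+\delta_e\bigr).$$
There are $O(k)$ exits per edge and scale.

### 3.2 Calculating Values

Suppose that we have distance estimates of *stretch* $\rho\ge1$. These are integers, or $\infty$, satisfying
$$\operatorname{dist}_{G_W}(x,y)\le\operatorname{est}_W(x,y)\le\rho\operatorname{dist}_{G_W}(x,y).$$

Define $V(s,t)=t$ if $s$ is a goal. Otherwise, consider every scale $g$ and every window $W=[a,b]$ of that scale with $a=g\lceil t/g\rceil$ and $b<s_e$. Each such window offers the following candidates:

- the number $b$, if $\operatorname{est}_W(s,x_g)\le b-a$;
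- the number $V(\operatorname{land}(e,b))$, for each exit $(e,b)$ of scale $g$ with $\operatorname{est}_W(s,\operatorname{tail}(e))\le b-a$.

Let $V(s,t)$ be the least candidate, or $\infty$ if there is none. Each landing time is an integer greater than $b\ge t$, so the recursion is well founded.

## 4 Theoretical Properties of the Value Function

We first show that $V$ can be attained.

**Lemma 1.** *If $V(s,t)$ is finite, there is a valid plan from $(s,t)$, with integer departure times, that arrives by $V(s,t)$.*

*Proof.* Let $W=[a,b]$ supply the minimum. Wait until $a$, and then follow any walk in $G_W$ of length at most $b-a$ to the chosen target.

Each move starts during $W$, hence within the core of its edge. All states involved are safe throughout $W$, as is $s$. A configuration has at most one state at any time, so consecutive moves join up in the state graph.

If the target is the goal, we arrive by $b$. Otherwise we wait until $b$, when we are in the tail of the chosen exit. We take the exit and continue by induction. ∎

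The next theorem shows that few exits suffice. Its proof follows a padded plan and allows the agent to fall behind that plan, but only by a fraction $\kappa$ of the time left until the nearest deadline.

**Theorem 2.** *Let $\sigma=\rho(1+10\kappa)$. Then $V(s,t)\le A_\sigma(s,t)$ for every situation with integer $t$.*

*Proof.* Fix a $\sigma$-padded plan through states $s_0,\dots,s_q$. Write $\alpha_i,\beta_i,\delta_i$ for the parameters of $e_i$, and put
$$H_i=\min(\beta_i,\dots,\beta_{q-1},t_q),\qquad \hat t_i=(1-\kappa)t_i+\kappa H_i .$$
The sequence $H_i$ is nondecreasing. We have $t_i<\hat t_i<H_i$ for $i<q$, and $\hat t_q=t_q$.

We prove the following by downward induction on $i$:

> If $(s_i,\tau)$ is a situation with integer $\tau\le\hat t_i$, then $V(s_i,\tau)\le t_q$.

The theorem follows because $t\le t_0\le\hat t_0$. The claim is immediate when $s_i$ is a goal, so assume that it is not.

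*Choosing the scale.* Let $h=H_i-\tau>0$, and let $g$ be the largest power of two not exceeding $\max(1,\kappa^2h/2)$. Then
$$2(g-1)\le\kappa^2h,\qquad 2h\le kg. \tag{1}$$
For $j\ge i$, let $\ell_j=\rho(\delta_i+\dots+\delta_{j-1})$. Padding gives $t_j-t_i\ge(1+10\kappa)\ell_j$. The hypothesis $\tau\le\hat t_i$ gives $t_i\ge\tau-2\kappa h$.

Let $m\le q$ be the largest index with $H_m<H_i+\kappa h$. Then $t_m\le H_m<\tau+(1+\kappa)h$, so
$$\ell_m\le\frac{1+3\kappa}{1+10\kappa}\,h\le(1-3\kappa)h. \tag{2}$$

*Choosing the window.* Let $J=[\tau,\tau+(1-2\kappa)h]$. Let $j$ be the first index in $[i,m)$ for which the core of $e_j$ does not contain $J$. If there is none, let $j=m$.

Let $a=g\lceil\tau/g\rceil$, and let $b$ be the least multiple of $g$ that is at least $a+\lfloor\ell_j\rfloor$. By (1),
$$b\le\tau+\ell_j+\kappa^2h. \tag{3}$$
By (2) and (3), $W=[a,b]$ lies in $J$. Thus $b-a\le kg$ and $b<H_i\le\beta_i$, so $W$ is among the windows considered for $V(s_i,\tau)$.

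The edges $e_i,\dots,e_{j-1}$ all appear in $G_W$. Hence $\operatorname{est}_W(s_i,s_j)\le\lfloor\ell_j\rfloor\le b-a$. If $j=q$, then $V(s_i,\tau)\le b<H_i\le t_q$, and we are done. Assume that $j<q$.

*The pair $(e_j,b)$ is an exit.* We have $b<H_i\le\beta_j$. The state $s_j$ is safe at $b$, because either $j=i$ or $b$ lies in the core of $e_{j-1}$.

By (1), it remains to show that $\alpha_j$ or $\beta_j$ is within $2h$ of $b$. Note that $\tau\le b\le\tau+h$. If $j=m$, then $H_{m+1}>H_m$, so $\beta_j=H_m<\tau+2h$. If $j<m$, then $\delta_j\le h$ by (2), and the choice of $j$ gives
$$\alpha_j+\delta_j>\tau\qquad\text{or}\qquad\beta_j-\delta_j\le\tau+(1-2\kappa)h. \tag{4}$$
In the first case, $\tau-h<\alpha_j\le t_m<\tau+2h$. In the second, $\beta_j\le\tau+2h$.

*The exit lands by $\hat t_{j+1}$.* The landing time is $\max(b,\alpha_j)+\delta_j$, and $\alpha_j+\delta_j\le t_{j+1}\le\hat t_{j+1}$. Put $\ell=\ell_{j+1}$. By (3), it suffices to prove
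$$\hat t_{j+1}-\tau\ge\ell+\kappa^2h. \tag{5}$$
Since $(1-\kappa)(1+10\kappa)\ge1+8\kappa$,
$$\hat t_{j+1}-\tau\ \ge\ \hat t_{j+1}-\hat t_i\ \ge\ (1+8\kappa)\ell+\kappa(H_{j+1}-H_i).$$
This proves (5) when $j=m$, because then $H_{j+1}-H_i\ge\kappa h$. It also proves (5) when $\ell\ge\kappa h/2$.

In the remaining case, $j<m$ and $\delta_j\le\ell<\kappa h/2$. As $\beta_j\ge\tau+h$, the second alternative in (4) fails. Therefore $t_{j+1}\ge\alpha_j+\delta_j>\tau$, and
$$\hat t_{j+1}-\tau\ge\kappa(H_{j+1}-\tau)\ge\kappa h\ge\ell+\kappa^2h .$$

The induction hypothesis now gives $V(s_i,\tau)\le V(\operatorname{land}(e_j,b))\le t_q$. ∎

## 5 Representing Universal Plans

There are too many snapshots to store separately. However, as a window of fixed length slides forward, each edge enters and leaves its snapshot at most once. This leads to the following problem.

A *version problem* consists of a planar map, a sequence of versions, and a list of arcs along map edges. Each arc has an integer length in $[1,T]$ and is present in an interval of versions. Each version also has a nonempty set of distinguished vertices, its *sites*. Let $N$ bound the total number of vertices, versions, arcs and site occurrences.

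Throughout this section, graphs have at most $N$ vertices, positive integer lengths, and simple paths of length at most $\Phi=NT$. We set $\xi=\varepsilon/(c\log\Phi)$ for a sufficiently large constant $c$. The symbol $\lambda$ denotes a bound of the form $(\varepsilon^{-1}\log\Phi)^{O(1)}$, whose absolute exponent may change between occurrences.

### 5.1 Hub Labels

An *out-label* of a vertex $v$ is a set of pairs $(p,\ell)$, each associated with a path of length $\ell$ from $v$ to the *hub* $p$. An *in-label* is defined symmetrically. The following is a form of Thorup's distance labels [20].

**Lemma 3.** *A planar digraph has labels of size $\lambda$ such that, whenever $v$ reaches $w$, the out-label of $v$ and the in-label of $w$ share a hub with total length at most $(1+\xi)\operatorname{dist}(v,w)$. They can be computed in polynomial time. For an undirected graph with $n$ vertices, the time is $n\lambda$, and the associated paths are root paths in trees of total size $n\lambda$.*

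*Proof.* Make every vertex its own hub. Apply F3 for each power of two $r\le2\Phi$. Cut each path $Q$ into $O(1/\xi)$ vertex-disjoint *cells* of length at most $\eta=\xi r/6$. A shortest path of length in $(r/2,r]$ lies in some $C$ and meets a cell $I$ of its $Q$. Distances below are taken in $C$.

In the undirected case, choose one hub in each cell and grow a shortest-path tree from it. The detour through the hub of $I$ costs at most $2\eta$.

In the directed case, arrange each cell as a balanced binary search tree, in path order. For each $v\in C$ and each multiple $\ell\le2r$ of $\eta$, find the first vertex $f$ of the cell with $\operatorname{dist}(v,f)\le\ell$. Give $v$ as out-hubs the vertex $f$ and its search-tree ancestors that come after it. Define in-hubs symmetrically, using the last vertex $f'$ within the given distance to $v$.

Suppose that the shortest path from $v$ to $w$ meets $I$ at $z$. Round the lengths of its two parts up to multiples of $\eta$. The resulting $f$ and $f'$ satisfy $f\le z\le f'$. Their lowest common ancestor lies between them and is a common hub, with total length at most $\operatorname{dist}(v,w)+3\eta$. Finally, $3\eta\le\xi\operatorname{dist}(v,w)$. ∎

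### 5.2 Shrinking an Undirected Snapshot

The next lemma is needed only for fast construction. Near-linear distance-approximating minors are due to Chang and Conroy [2]. We need edges that stand for actual paths, so we include a proof, which follows their idea of detouring along separators.

**Lemma 4.** *Given an undirected planar graph $X$ with $n$ vertices and a nonempty terminal set $Y$, one can compute in time $n\lambda$ a graph $X'$ with $Y\subseteq V(X')\subseteq V(X)$ and $|V(X')|\le|Y|\lambda$. Its edges stand for internally disjoint paths of $X$ of the same lengths, and it preserves distances within $Y$ up to a factor $1+\xi$.*

*Proof.* We first give a polynomial-time construction. Assume that $X$ is connected. Break ties by an infinitesimal perturbation, so that two shortest paths in any one subgraph meet in at most one subpath.

*Regions.* Fix a shortest-path tree and apply F1 recursively, removing its root paths one at a time. The removed vertices are always closed under taking ancestors, so the new part of each root path is a single subpath.

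This yields a hierarchy of connected *regions* with $D=O(\log n)$ levels. Each region $C$ contains a shortest path $Q_C$ of $X$, and its children are the components of $C-Q_C$. Every outside neighbor of $C$ lies on the path of a proper ancestor region.

*Candidate paths.* Let $\theta=\xi/(8D^2)$. For each power of two $r\le2\Phi$, greedily cut every $Q_C$ into vertex-disjoint cells of length at most $\theta r$. Since $Q_C$ is a shortest path, a ball of radius $\ell$ meets $O(1+\ell/(\theta r))$ of its cells.

Take each cell $I$ of $Q_C$ within distance $r$ of a terminal that belongs to $C$, and each cell $I'$ of a proper ancestor. Find the shortest path from $I$ to $I'$ that lies in $C$ except for its last vertex. If its length is at most $r$, call it a *connector* of $C$. Each cell $I$ has $O(D/\theta)$ connectors, so there are $|Y|\lambda$ in total.

Let $Z$ consist of $Y$ and the ends of all connectors. The *links* of $C$ are the subpaths of $Q_C$ between consecutive vertices of $Z$. There are $|Y|\lambda$ links. Every connector or link of $C$ starts in $Z\cap Q_C$.

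Consider a shortest path $\pi$ between terminals, with length in $(r/2,r]$. Let $C^*$ be the smallest region containing it. Its first vertex lies on some $Q_C$. Unless $C=C^*$, follow $\pi$ until it leaves $C$, which happens on the path of an ancestor. Repeat until $Q_{C^*}$ is reached, and do the same from the other end.

Each stretch traversed in this way can be replaced by a connector between the same cells that is no longer. Join consecutive connectors, and the two sides of the walk, by links. The resulting walk has length at most $|\pi|+2D\theta r\le(1+4D\theta)|\pi|$.

*Pruning.* Process regions from the top down. Let $P$ be a connector or link of $C$. A proper ancestor $C'$ *marks* a vertex of $P$ if that vertex lies on the retained part of a connector or link of $C'$ of length at most $\theta|P|$.

Scan $P$. On reaching a vertex marked by an ancestor not yet used, discard the stretch up to the last vertex marked by that ancestor, and call the ancestor used. What remains consists of at most $D$ subpaths whose interior vertices are unmarked. Let $F$ be the union of $Y$ and all retained subpaths.

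We claim that if $C$ has depth $j$, then $F$ contains a walk between the ends of $P$, through all its retained vertices, of length at most $(1+4D\theta)^j|P|$. Nothing is discarded at depth zero.

For the inductive step, let $\nu=(1+4D\theta)^{j-1}$, and consider a stretch $P[z,z']$ discarded because of $C'$. Each of $z,z'$ is within $\theta|P|$ in $X$, and within $\nu\theta|P|$ in $F$, of the start of the path that marked it. These two starts are joined by links of $C'$ of total length at most $|P[z,z']|+2\theta|P|$. Thus $F$ replaces the stretch at cost at most $\nu(|P[z,z']|+4\theta|P|)$. Summing over at most $D$ stretches proves the claim.

Terminal distances in $F$ therefore grow by a factor of at most $(1+4D\theta)^D\le1+\xi$.

*Counting branch vertices.* The retained subpaths have $|Y|\lambda$ ends. Any other vertex of degree at least three is interior to retained parts of two paths $P,P'$ that diverge there. Their regions are nested, say $C\subseteq C'$. If $C\ne C'$, pruning ensures $|P'|>\theta|P|$. If $C=C'$, name the paths so that $|P'|\ge|P|$.

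For fixed $P$, only $\lambda$ paths $P'$ qualify. Each $C'$ has $O(1/\theta)$ links of length at least $\theta|P|$ that meet $P$. A qualifying connector has $r\ge\theta|P|$, and it starts within $r+|P|\le2r/\theta$ of the start of $P$. This leaves $O(\theta^{-2})$ cells, and hence $O(D\theta^{-3})$ connectors, for each $C'$ and $r$.

Each pair diverges $O(D)$ times. Indeed, the part of $P'$ in $C'$ is a shortest path there, so it meets each separator between $C'$ and $C$ in at most one subpath. Its intersection with $C$ therefore consists of $O(D)$ shortest paths of $C$. Each of these meets $P$ in at most one subpath.

Thus $F$ has $|Y|\lambda$ branch vertices. Repeatedly delete nonterminals of degree at most one, suppress those of degree two, and drop loops and longer parallel edges. This gives $X'$.

*Running time.* Use accuracy $\xi/(2\log_2 N)$ in the construction above, and let $\lambda_0$ be the resulting size bound per terminal. Apply F2 with $q$ a large constant multiple of $\lambda_0^2$, using a single piece if $n<q$. Shrink every piece, treating its shared vertices as additional terminals.

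This takes time $n\lambda$ and leaves at most $\lambda_0|Y|+n/4$ vertices. Repeat until at most $4\lambda_0|Y|$ remain. Each round halves the number of vertices, so the total distortion is at most $1+\xi$. ∎

### 5.3 Sharing Labels Between Versions

Let $\mu=1+\varepsilon/3$. Given an out-label of $v$ and an in-label of $w$, define $\operatorname{est}(v,w)$ as the minimum of $\lfloor\mu(\ell+\ell')\rfloor$ over entries $(p,\ell)$ and $(p,\ell')$ with a common hub.

**Lemma 5.** *For every version problem and integer $1\le d\le\log_2N$, there is a structure of size $N^{1+1/d}\lambda$ with the following properties in each version.*

1. *Every site has a stored in-label and out-label of size $\lambda$. An out-label of any other vertex can be computed in time $\lambda^{d+1}$.*
2. *For every vertex $v$ and site $w$, $\operatorname{est}(v,w)\le(1+\varepsilon)\operatorname{dist}(v,w)$.*
3. *Given entries $(p,\ell)$ and $(p,\ell')$ for $v$ and $w$, a walk from $v$ to $w$ of length at most $\lfloor\mu(\ell+\ell')\rfloor$ can be listed in time $\lambda$ per arc.*

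*Construction takes polynomial time, and time $N^{1+1/d}\lambda$ if the arcs are undirected.*

*Proof.* Place the versions, in order, at the leaves of a tree of depth $d$ and branching factor at most $B=\lceil N^{1/d}\rceil$.

For a node $z$, let $G_z$ contain the arcs present in all versions below $z$. Let $K_z$ contain the sites of these versions and the ends of the arcs present in some but not all of them. An arc is partly present at no more than two nodes per level, so $\sum_z|K_z|=O(Nd)$.

For a child $y$ of $z$, call the arcs of $G_y\setminus G_z$ *new at $y$*. Their ends lie in $K_z$, and $K_y\subseteq K_z$. At the root, all arcs of $G_{\rm root}$ are new.

*Working graphs.* Put $X_{\rm root}=G_{\rm root}$. Given $X_z$, compute its labels by Lemma 3. Let $Y_z$ consist of $K_z$ and the hubs in the in-labels of vertices of $K_z$.

In the undirected case, obtain $X_z'$ from Lemma 4 with terminals $Y_z$. Otherwise put $X_z'=X_z$. For each child $y$, let $X_y$ be $X_z'$ together with the arcs new at $y$. Up to parallel arcs, each working graph is a minor of the map, so it is planar.

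If $y$ has depth $j$ and parent $z$, then
$$\operatorname{dist}_{X_y}(u,w)\le(1+\xi)^j\operatorname{dist}_{G_y}(u,w)\qquad(u,w\in K_z). \tag{6}$$
To see this, split a shortest path at its new arcs. The other parts lie in $G_z$ and join vertices of $K_z$, so induction and Lemma 4 apply.

*What is stored.* Let $Z_z$ be the union of the sets $Y$ over $z$ and its descendants. At a child $y$ of $z$, store the new arcs and the labels of all vertices in $Z_z\cap V(X_y)$. Call $K_z$ the *key vertices* at $y$. At the root, store all arcs and labels, and regard every vertex as key.

Split the vertices of each stored label's path into two halves, according to whether they lie beyond its midpoint by length. Record the first and last key vertex in each half, with their positions along the path. We call these at most four vertices *signposts*. The paths themselves are not stored.

Since $\sum_z|Z_z|\le N\lambda$, the total size is $NB\lambda$. In the undirected case, the working graphs also have total size $NB\lambda$. Signposts are found by traversing each tree of Lemma 3 and binary searching the stack of key ancestors. This proves the construction bounds.

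*Computing labels.* A site uses its labels at the version's leaf. By (6), these overestimate distances between sites by a factor of at most $(1+\xi)^{d+1}$.

For any other vertex $v$, descend to that leaf. Let $L_{\rm root}$ be the root out-label of $v$, restricted to hubs in $Y_{\rm root}$. On passing from $z$ to $y$, put
$$L_y=\{(p',\ell+\ell'):\ (p,\ell)\in L_z,\ (p',\ell')\in\operatorname{out}_y(p),\ p'\in Y_y\}.$$
The set obtained at the leaf is the out-label of $v$. Each entry remembers its chain of hubs. The time is $\lambda^{d+1}$.

We claim that, at a node $z$ of depth $j$, the set $L_z$ and the in-label of any $w\in K_z$ share a hub with total length at most $(1+\xi)^{2j+1}\operatorname{dist}_{G_z}(v,w)$. At the root this is Lemma 3.

For a child $y$ and $w\in K_y$, take a shortest path from $v$ to $w$ in $G_y$, and let $u$ be its first vertex in $K_z$. The prefix up to $u$ lies in $G_z$. Hence some $(p,\ell)\in L_z$ satisfies
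$$\ell+\operatorname{dist}_{X_z}(p,u)\le(1+\xi)^{2j+1}\operatorname{dist}_{G_z}(v,u).$$
Both $p$ and $u$ lie in $Y_z$. Lemma 4 and (6) therefore give
$$\ell+\operatorname{dist}_{X_y}(p,w)\le(1+\xi)^{2j+2}\operatorname{dist}_{G_y}(v,w).$$
The labels at $y$ lose one more factor $1+\xi$, and their common hub lies in $Y_y$. This proves the claim. Property 2 follows because $(1+\xi)^{2d+1}\le\mu$ and $\mu^2\le1+\varepsilon$.

*Listing a walk.* A *request* $(y,u,w)$ asks for a walk in $G_y$ between two vertices stored at $y$. Let $\Delta=\operatorname{dist}_{X_y}(u,w)$. If $u=w$, there is nothing to do.

Otherwise, the best common hub gives a walk in $X_y$ of length at most $(1+\xi)\Delta$. The signposts cut this walk into at most nine segments, each of one of two kinds.

- The segment lies within one half of a label's path, so its length is at most $2\Delta/3$. We issue a request at $y$ for its ends.
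- The segment has no interior key vertex. It is then a single new arc, or a walk in $X_z'$, where $z$ is the parent of $y$. If a new arc no longer than the segment joins its ends, we output that arc. Otherwise we issue a request at $z$. The ends are stored there, and their distance in $X_z$ is at most the segment's length.

Segments with equal ends are skipped. A branch of the recursion moves to a parent at most $d$ times, each time multiplying $\Delta$ by at most $1+\xi$. Every other step multiplies $\Delta$ by at most $2/3$. Since $1\le\Delta\le\Phi$, the recursion has depth $O(\log\Phi)$.

The output therefore has length at most $(1+\xi)^{O(\log\Phi)}\Delta\le\mu\Delta$. Every nontrivial request outputs at least one arc, so depth-first evaluation spends time $\lambda$ per arc.

Finally, a pair of label entries describes a chain of at most $d+2$ requests, from $v$ through its hubs to $w$. Their distances sum to at most $\ell+\ell'$. Walk lengths are integers, so Property 3 follows. ∎

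## 6 On the Complexity of Universal Planning

### 6.1 Space and Time Complexity

We can now assemble the universal plan.

**Theorem 6.** *Consider a planar SIPP problem with $M$ states and edges, integer data in $[0,T]$, and one goal configuration. Let $0<\varepsilon\le1$, let $1\le d\le\log_2M$ be an integer, and put $\Lambda=\varepsilon^{-1}\log(2MT)$. There is a universal plan with margin $\varepsilon$ such that:*

1. *its size is $M^{1+1/d}\Lambda^{O(1)}$;*
2. *a lookup takes time $\Lambda^{O(d)}$ from any situation, and time $\Lambda^{O(1)}$ from the origin;*
3. *the returned plan is listed in time $\Lambda^{O(1)}$ per action.*

*It can be built deterministically in time polynomial in $M$ and $\Lambda$. If the problem is reversible, it can be built in time $M^{1+1/d}\Lambda^{O(1)}$.*

*Proof.* Multiply all times by $\lceil2/\varepsilon\rceil$, so that every duration is at least $2/\varepsilon$. Use $\kappa=\varepsilon/50$ and $\rho=1+\varepsilon/5$. Then $\rho(1+10\kappa)\le1+\varepsilon/2$.

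*Version problems.* Fix a scale and a window length. There are $\Lambda^{O(1)}$ such choices. Order the corresponding windows by their left endpoints. Each edge belongs to the snapshots of a consecutive run of these windows.

The sites of a window $[a,b]$ are:

- the origin and the goal;
- the tails of the exits $(e,b)$ of its scale;
- the configurations of those landings, from exits of any scale, whose values consult this window.

Each exit and each landing contributes to at most one window of the chosen scale and length. Give each window that receives such a contribution its own version. Merge every remaining run of windows with the same edges into one version.

This is a version problem with $N=M\Lambda^{O(1)}$. It can be formed by sorting the run endpoints, without enumerating all windows. Apply Lemma 5 with accuracy $\varepsilon/5$. Properties 2 and 3 give estimates of stretch $\rho$.

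*Evaluating $V$.* For each version and hub, list the exits whose tails have that hub in their in-labels. Sort the list by label length, and store prefix minima of the values $V(\operatorname{land}(e,b))$.

To evaluate $V(s,t)$, locate the version of each window that it considers by binary search, and obtain the out-label of $s$. For each label entry, the exits that pass the distance test through this hub form a prefix of its list. One binary search finds the best of them. The goal is tested directly from its in-label.

This takes time $\Lambda^{O(d)}$. At the origin and at landings it takes time $\Lambda^{O(1)}$, because their labels are stored.

*Building the lists.* Process exit times $b$ in decreasing order. Evaluate the landings of all exits at time $b$, recording their minimizing choices, and then build the lists for windows ending at $b$. These landings occur after $b$, so they consult only completed lists. This step takes time and space $M\Lambda^{O(1)}$ in total.

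Following the recorded choices, and expanding each walk by Lemma 5, lists the plan of Lemma 1 in time $\Lambda^{O(1)}$ per action.

*Real start times.* For a non-goal situation $(s,t)$, obtain the plan for $(s,\lfloor t\rfloor)$ and delay every departure by $t-\lfloor t\rfloor$. The original departures are integers, and the intervals are right-open with integer endpoints. The delayed plan is therefore valid. By Theorem 2, it arrives by
$$V(s,\lfloor t\rfloor)+1\le A_{1+\varepsilon/2}(s,\lfloor t\rfloor)+1\le A_{1+\varepsilon}(s,t).$$
The last inequality holds because halving the margin on the final action saves at least one time unit. ∎

**Corollary 7.** *Fix $\varepsilon>0$ and suppose that $T$ is polynomial in $M$.*

1. *Every planar problem has a universal plan with margin $\varepsilon$, size $M^{1+o(1)}$ and lookup time $M^{o(1)}$. For reversible problems it can be built in time $M^{1+o(1)}$.*
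2. *For reversible planar problems, any-start-time planning with margin $\varepsilon$ takes time and space $\tilde O(M)$, with lookup time $\tilde O(1)$.*

*Proof.* Take $d=\lfloor\sqrt{\log_2M}\rfloor$ for the first part and $d=\lfloor\log_2M\rfloor$ for the second. ∎

Under the same assumptions, any constant $d$ gives size $\tilde O(M^{1+1/d})$ with polylogarithmic lookups from every situation.

### 6.2 The Role of the Margin

Without a margin, time can encode an arbitrary graph on a very simple map.

**Theorem 8.** *Suppose that the bounds of Corollary 7 held with $\varepsilon=0$ for reversible problems in which all moves follow the edges of a star. Part 1 would give every directed acyclic graph of size $m$ a reachability oracle of size $m^{1+o(1)}$ and query time $m^{o(1)}$. Part 2 would detect triangles in graphs of size $m$ in time $\tilde O(m)$.*

*Proof.* Number the vertices of an acyclic graph $1,\dots,n$ in topological order, and let $P=4(n+1)$. For each vertex $x$, the center of the star is safe during $[xP,xP+n+1)$. Call the time elapsed within such an interval the *offset*.

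For each arc $(x,y)$, add a leaf at distance $\delta=(y-x)P/2$ that is safe during $[xP+\delta,xP+\delta+n+1)$. A visit to this leaf takes the agent from the interval of $x$ to that of $y$. Moving preserves the offset and waiting increases it.

The goal is a leaf at distance 1, safe during $[yP+y+1,yP+y+2)$ for each $y$. It can be entered from the interval of $y$ only at an offset in $[y,y+1)$. An agent at the center at time $xP+y$ therefore has optimal arrival time $yP+y+1$ exactly when $x$ reaches $y$. The problem has size $O(m)$ and horizon $O(n^2)$, which proves the first claim.

For triangles, take four consecutive copies of the vertex set, ordered alike, and join consecutive copies along the graph's edges. A vertex $x$ of the first copy reaches its twin $x'$ in the fourth exactly when it lies on a triangle.

Build the star for this acyclic graph. Add an always-safe origin leaf at distance 1, whose move to the center may start during $[xP+x'-1,xP+x')$ for each $x$ in the first copy. Later entries have offset at least $x'+1$. Hence the optimal arrival time for the start time $xP+x'-1$ is $x'P+x'+1$ exactly when $x$ reaches $x'$. One lookup per vertex decides whether there is a triangle. ∎

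To our knowledge, neither consequence is known to be achievable. Theorem 8 is a reduction and not an unconditional lower bound.

## 7 Discussion

### 7.1 Applications of Universal Plans

Hanou et al. [12] prepare any-start-time plans so that a delayed train can recover without searching. On a planar network, Theorem 6 prepares for a delay at every location at once, provided that the other traffic keeps its schedule. It also covers an agent that is displaced from its route.

Edges with empty cores are unrestricted. The theorem therefore applies to an arbitrary transit timetable combined with unlimited walking on a planar street network.

The exponents hidden in $\Lambda^{O(1)}$ are large, and we have not implemented the construction. Theorem 2 does not depend on the planar machinery, so it can be combined with any practical distance index.

### 7.2 Related Work

The linear bound on a single arrival time function goes back to Dehne et al. [5] and Foschini et al. [9], and Thomas et al. [19] brought it to SIPP. Aubian et al. [1] reduce triangle problems to finding fastest paths in general interval temporal graphs. They also give a near-linear profile algorithm for undirected graphs in which all durations are zero. Theorem 8 is in the spirit of their reductions. Corollary 7 allows positive durations, at the price of planarity and a margin.

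The time-dependent oracles of Kontogiannis and Zaroliagis [15], and of Kontogiannis, Wagner and Zaroliagis [14], approximate travel times between all pairs. They achieve subquadratic space and sublinear query time under assumptions that include bounded travel-time slopes. SIPP deadlines create jumps, so those assumptions fail here. We treat one goal and obtain almost-linear space.

Several ingredients have clear precedents. The backward pass over exits is modeled on profile computation for discrete timetables [6]. The tree of versions is Eppstein's offline technique [7], which was combined with vertex sparsifiers in [3, 4]. Filtser et al. [8] use a hierarchy of planar emulators for dynamic distance queries. Lemmas 3 and 4 are forms of results in [20] and [2]. Our contribution is the reduction in Theorem 2 and its combination with shared labels into a universal plan.

Two questions remain open. One is whether size $\tilde O(M)$ and lookup time $\tilde O(1)$ can hold together for all states. The other is whether construction can be almost linear without reversibility. Our approach would need progress on offline dynamic reachability in planar digraphs, for which the recent bound of [13] is still polynomial per operation.

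## 8 Conclusion

An arbitrarily small timing margin reduces SIPP to a near-linear number of departure decisions, joined by paths in static snapshots. On planar maps, those snapshots can share their distance information. The result is a universal plan of almost linear size that covers every state and time, and is never later than the best plan with that margin. When moves are reversible, it can also be built in almost linear time.
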